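# Understanding Which Regularity Penalties Let PINNs Solve a Cauchy Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed neural networks (PINNs) can reach a tiny loss on a Hamilton–Jacobi equation and still miss its viscosity solution. Wang, Zhao, Gao and Yu (2024) observed that Lipschitz regularity does not prevent this, and they recommended building regularity conditions into the loss. We determine which of the penalties $\lambda\|\partial_x^k v\|_{L^q}^q$ with $k,q\ge2$ repair the loss for $u_t+u_x^2=0$ on the circle. Exactly one does. For $k=q=2$, we prove a lower bound on the loss that forces near-minimizers to converge uniformly to the viscosity solution as $\lambda\to0$. The bound has the exact leading constant and the optimal remainder $\lambda^{5/6}$. For every other pair $(k,q)$ and every nonconstant analytic initial condition, there is an interval of time horizons on which near-minimizers stay a fixed distance from the viscosity solution, whatever the weight $\lambda$.

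## 1 Introduction

PINNs solve a differential equation by minimizing its squared residual over a family of networks (Raissi et al., 2019). Wang et al. (2024) identified several reasons why this can fail for Cauchy problems. Their first theorem concerns $u_t+u_x^2=0$ with zero initial condition. Each Lipschitz function
$$u_a(x,t)=\min\{0,\ a|x|-a^2t\},\qquad a>0,$$
has zero loss, although the correct solution, the viscosity solution, is identically zero. They conclude that the loss should include regularity conditions.

In this paper, we ask how much regularity this failure can survive. The most direct way to impose regularity on a trial function $v$ is to add a penalty $\lambda\|\partial_x^kv\|_{L^q}^q$. Such a penalty seems unlikely to work. The viscosity solution develops kinks of its own, called shocks. They differ from the forbidden kink of $u_a$ at $x=0$ only by being concave, and a norm cannot see this sign. Selection therefore requires the viscosity solution to be cheaper than every competitor over the whole time interval.

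Our contributions are as follows.

- **A lower bound.** Let $k=q=2$ and $\lambda=\epsilon^2$. Let $u$ be the viscosity solution and $\mathcal E$ the energy dissipated by its shocks. The penalized loss of every smooth $v$ satisfies
$$J_\epsilon(v)\ \ge\ 2\epsilon\,\mathcal E+c\,\epsilon\min\{1,\|v-u\|_\infty^2\}-C\epsilon^{5/3}.$$
No bound on the size, weights or gradient of the network is assumed (Theorem 4).

- **Sharpness.** If $u$ has a nondegenerate shock at the final time, then $\inf J_\epsilon=2\epsilon\mathcal E-\Theta(\epsilon^{5/3})$. In all cases, a loss within $\epsilon^{5/3}$ of the infimum implies uniform error $O(\epsilon^{1/3})$ (Theorem 5 and Corollary 6).

- **Counterexamples for all stronger penalties.** If $k,q\ge2$ and $(k,q)\ne(2,2)$, it is cheaper to postpone the first shock with many small copies of $u_a$. For horizons shortly after that shock, the saving is an arbitrarily large factor, and no choice of $\lambda$ recovers $u$ (Theorem 9).

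## 2 Related Work

**Selecting the viscosity solution by residual minimization.** Wrong solutions with small residual are studied by Esteve-Yagüe et al. (2026) and observed in training by Jimenez et al. (2026). The remedies known to us put the correct sign into the loss. They use monotone schemes (Esteve-Yagüe et al., 2024; Bokanowski et al., 2026) or one-sided control of second derivatives (Lin and Tadmor, 2001; Guermond and Popov, 2008). Sobolev penalties are known to give convergence of PINNs for linear equations (Doumèche et al., 2025).

**Variational theory of shocks.** With $k=q=2$, our loss is essentially the two-dimensional smectic energy. Novack and Yan (2021), following Jin and Kohn (2000), compute its leading-order cost along sequences that converge to a *given* limit with bounded BV gradient. Poliakovsky (2008) obtains the entropy solution from a similar functional with an added terminal term. That term turns the functional into the squared residual of the *viscous* equation, which is also the object of Bellettini et al. (2010).

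Closest to our positive result is Blaser and Rivière (2010), who build on Ambrosio et al. (2003). They prove that if a bounded weak solution of a convex conservation law has the least total entropy production on every interval $[0,t]$, then it is the entropy solution. Theorem 4 treats a single horizon, positive $\epsilon$ and arbitrary trial functions, and it gives the optimal remainder. We know of no earlier counterpart of Theorem 9.

**Tools.** Lemma 2 adapts the contact-point method of the parabolic Aleksandrov–Bakelman–Pucci estimate (Tso, 1985). Controlling the error by the wrong-signed part of the entropy production is in the spirit of Lin and Tadmor (2001) and Lamy and Otto (2018). The scaling in Lemma 1 is that of the $5/2$ tail in the weak-noise theory of the KPZ equation (Meerson et al., 2016). The vanishing viscosity rate $\epsilon\log(1/\epsilon)$, which we rederive in Theorem 5, is known (Cirant and Goffi, 2025; Chaintron and Daudin, 2025). Section 4 uses a mollification commutator as in Constantin et al. (1994).

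## 3 The Success of the Quadratic Second-Derivative Penalty

### 3.1 Problem formulation

Let $\mathbb T=\mathbb R/\mathbb Z$ and $D=\mathbb T\times[0,T]$. We identify functions on $\mathbb T$ with periodic functions on $\mathbb R$. Periodicity removes the separate obstruction, also discussed by Wang et al., of characteristics entering through the boundary. Consider
$$u_t+H(u_x)=0,\qquad u(\cdot,0)=\phi\in C^\infty(\mathbb T),$$
where $H$ is smooth and $0<\inf H''\le\sup H''<\infty$. The Legendre transform $L$ of $H$ satisfies $L''(H'(p))=1/H''(p)$. The viscosity solution is $u(\cdot,t)=S_t\phi$, where
$$S_t\psi(x)=\min_{y\in\mathbb R}\Big\{\psi(y)+tL\Big(\frac{x-y}{t}\Big)\Big\}.\tag{1}$$
We use the following standard facts (Evans, 2010; Cannarsa and Sinestrari, 2004).

- The semigroup $S_t$ preserves order and commutes with adding constants.
- The function $u$ is Lipschitz, and $u_{xx}\le\max\phi''$ in the sense of distributions.
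- Each minimizer $y$ for $u(x,t)$ satisfies $x=y+tH'(\phi'(y))$.
- The function $u(\cdot,t)$ has a kink at $x$ exactly when the minimizer is not unique.

For $v\in C^\infty(D)$, put $R=v_t+H(v_x)$ and $g=v(\cdot,0)-\phi$. Unmarked norms are $L^2$ norms, and $f^\pm=\max\{\pm f,0\}$. The penalized PINN loss is
$$J^{k,q}_\lambda(v)=\|R\|^2+\|g\|^2+\lambda\|\partial_x^kv\|_{L^q(D)}^q .$$
Infima are taken over $C^\infty(D)$. Sigmoid networks with inputs $(\cos2\pi x,\sin2\pi x,t)$ are smooth and are dense in $C^k(D)$ (Hornik, 1991). Hence our lower bounds hold for all such networks, and our upper bounds are approached by sufficiently wide ones.

In this section, $0<\epsilon\le1$ and
$$J_\epsilon=J^{2,2}_{\epsilon^2},\qquad \mathcal E=\frac12\int_{\mathbb T}\big(\phi'(x)^2-u_x(x,T)^2\big)\,dx .$$
Unless stated otherwise, the constants $c,C>0$ depend only on $H$, $T$ and a bound for $\|\phi\|_{C^2}$.

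Let $E(t)=\int_{\mathbb T}v_x^2\,dx$. Since $\int_{\mathbb T} H(v_x)v_{xx}\,dx=0$, we have
$$E'(t)=-2\int_{\mathbb T}Rv_{xx}\,dx.\tag{2}$$
Thus $J_\epsilon(v)\ge\epsilon\,(E(0)-E(T))$. This alone is not enough, because the final state is free and a competitor may keep its energy.

### 3.2 Dissipation that no trial function can avoid

We first show that a function with small loss cannot lie far above $u$.

**Lemma 1.** *Let $0<w\le1$ and $\|R^+\|^2+\|g\|^2\le w^5$. Then*

*(i) $v(\cdot,T)\le u(\cdot,T)+Cw^2$;*

*(ii) $v\le u+\|g\|_\infty+Cw^2$ on $D$.*

**Proof.** Along any absolutely continuous path $\gamma$,
$$\frac d{dt}v(\gamma(t),t)=R+v_x\dot\gamma-H(v_x)\le R^++L(\dot\gamma).\tag{3}$$
Fix $(x,t_0)$ with $t_0>0$, and let $y$ be a minimizer for $u(x,t_0)$. Consider the paths
$$\gamma_z(t)=y+\frac t{t_0}(x-y)+z\,\omega(t),\qquad |z|\le w/2,$$
where $0\le\omega\le C$ and $\omega(t_0)=0$. Integrate (3) in time and average over $z$. The terms linear in $z$ in the Taylor expansions of $\phi$ and $L$ average to zero. The mean of $R^+(\cdot,t)$ over an interval of length $w\omega(t)$ is at most $C(w\omega(t))^{-1/2}\|R^+(\cdot,t)\|$. Hence
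$$v(x,t_0)\le u(x,t_0)+\frac1w\int_{-w/2}^{w/2}g(y+z\omega(0))\,dz+Cw^2\Big[\omega(0)^2+\int_0^{t_0}\dot\omega^2dt+\Big(\int_0^{t_0}\frac{dt}{\omega}\Big)^{1/2}\Big].$$
For (i), take $t_0=T$ and $\omega=(1-t/T)^{3/4}$. The mean of $g$ is then at most $w^{-1/2}\|g\|\le w^2$. For (ii), take $\omega=(t(t_0-t))^{3/4}/t_0$. In both cases the bracket is at most $C$. ∎

The next lemma is the main step. We compare $u$ with every affine solution. If a hump of $\phi$ above such a plane has disappeared from $u$ by time $T$, then by Lemma 1 it must also disappear from $v$. Each disappearance is a tangency, and the area formula counts tangencies.

**Lemma 2.** *Under the assumptions of Lemma 1,*
$$\int_DR^-\,v_{xx}^-\ \ge\ \mathcal E-Cw^2 .$$

**Proof.** Let $\Sigma=\{(\xi,\zeta):\xi\ne0,\ 0\le\zeta<|\xi|\}$. For $(\xi,\zeta)\in\Sigma$, put $P=\zeta+\xi x-H(\xi)t$. Regard $U=u-P$ and $V=v-P$ as functions of $(s,t)\in\mathbb R\times[0,T]$, where $s=x-H'(\xi)t$. By the semigroup property, $U$ is nonincreasing in $t$. By (3), $V_t\le R^+$.

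Choose $\eta=Cw^2$, with $C$ independent of $(\xi,\zeta)$, so that:

(a) $V(\cdot,T)\le U(\cdot,T)+\eta$;

(b) $\frac12\|\phi''\|_\infty w^2\le\eta$;

(c) every interval of length $w$ contains a *good* point $s$, meaning that $V(s,0)\ge U(s,0)-\eta$ and $V(s,t)\le U(s,0)+\eta$ for all $t$.

Property (a) is Lemma 1(i). Property (c) holds because the mean of $|g(s)|+\int_0^TR^+(s+H'(\xi)t,t)\,dt$ over such an interval is at most $(1+\sqrt T)w^2$.

A *hump* is a bounded component $(a,b)$ of $\{U(\cdot,0)>0\}$. It *dies* if $U(\cdot,T)\le0$ on $[a,b]$. It is *tall* if the maximum of $U(\cdot,0)$ on it exceeds $5\eta$.

*Step 1: counting humps.* Let $n_t(\xi,\zeta)$ be the number of bounded components of $\{U(\cdot,t)>0\}$. The Lipschitz function $U(\cdot,t)$ changes by $-\xi$ over each period. By the one-dimensional area formula, for almost every $\zeta$ it has finitely many zeros, all with nonzero derivative. Their number is $2n_t+1$, and
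$$\int_0^{|\xi|}(2n_t+1)\,d\zeta=\int_{\mathbb T}|u_x-\xi|\,dx .$$
Since $u_x$ has mean zero, $\int_0^{|\xi|}n_t\,d\zeta$ equals $\int(u_x-\xi)^+dx$ for $\xi>0$ and $\int(\xi-u_x)^+dx$ for $\xi<0$. Integrating in $\xi$ gives $\int_\Sigma n_t=\frac12\int u_x(\cdot,t)^2dx$. Therefore $\int_\Sigma(n_0-n_T)=\mathcal E$.

At the endpoints of a hump we have $U(\cdot,T)\le0$. So each hump that does not die contains a bounded component of $\{U(\cdot,T)>0\}$, and at least $n_0-n_T$ humps die.

A hump that is not tall contains a point $p$ with $\phi'(p)=\xi$ and $0<\phi(p)-\xi p-\zeta\le5\eta$. Let $n'(\xi,\zeta)$ be the number of such $p\in\mathbb R$. Then
$$\int_\Sigma n'=5\eta\int_{\mathbb R}\#\{p\in\mathbb T:\phi'(p)=\xi\}\,d\xi=5\eta\|\phi''\|_{L^1}.$$
Thus there are at least $n_0-n_T-n'$ tall dying humps, and
$$\int_\Sigma(n_0-n_T-n')\ge\mathcal E-Cw^2.\tag{4}$$

*Step 2: each tall dying hump gives its own tangency.* Let $(a,b)$ be such a hump. By (b) and the signs of $U_s(\cdot,0)$ at $a$ and $b$, we have $U(\cdot,0)\le\eta$ on $[a-w,a]$ and on $[b,b+w]$. Choose good points $a'$ and $b'$ in these two intervals. By (a), (c) and the monotonicity of $U$, we have $V\le2\eta$ on the two sides and the top of $[a',b']\times[0,T]$.

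By (b), $U(\cdot,0)>4\eta$ within distance $w$ of a highest point of the hump. Choose a good point $p'$ there. Then $p'\in(a,b)$ and $V(p',0)>3\eta$.

Let $Z$ be the component of $\{V\ge3\eta\}$ that contains $(p',0)$. It is a compact subset of $(a',b')\times[0,T)$. The point $p'$ of any other tall hump lies outside $[a',b']$, because $U(\cdot,0)\le\eta$ on $[a',b']\setminus(a,b)$. Different humps therefore give disjoint components.

At a point of $Z$ with the largest time coordinate,
$$V=3\eta,\qquad V_s=0,\qquad V_t\le0,\qquad V_{ss}\le0,$$
since otherwise $Z$ would contain a later point. In the original variables this says that $R\le0$, $v_{xx}\le0$ and $\Psi(x,t)=(\xi,\zeta)$, where
$$\Psi=\big(v_x,\ v-xv_x+tH(v_x)-3\eta\big).$$

*Step 3: the area formula.* Direct differentiation gives $\det D\Psi=Rv_{xx}$. Let $\Gamma\subset\mathbb R\times[0,T]$ be the set where $R\le0$, $v_{xx}\le0$ and $\Psi\in\Sigma$. Since $\Psi(x+1,t)=\Psi(x,t)-(0,v_x)$, the set $\Gamma$ projects injectively to $D$. Hence
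$$\int_DR^-v_{xx}^-\ge\int_\Gamma|\det D\Psi|=\int_\Sigma\#\big(\Gamma\cap\Psi^{-1}(\xi,\zeta)\big)\,d\xi\,d\zeta .$$
Step 2 and (4) complete the proof. ∎

### 3.3 The lower bound

To keep $v$ from lying far below $u$, we follow it with the exact evolution. Fix $t_0\in[0,T]$ and $0<\sigma\le1$, and let $t_1=t_0+\sigma$. For $0\le t\le t_0$, define
$$m(\cdot,t)=S_{t_1-t}\,v(\cdot,t),\qquad F_t(x)=x+(t_1-t)H'(v_x(x,t)).$$
Since $F_t'=1+(t_1-t)H''(v_x)v_{xx}$, the condition $F_t'\ge0$ implies $v_{xx}\ge-C/(t_1-t)$.

**Lemma 3.** *The function $m$ is Lipschitz. For almost every $(y,t)$ there is an $x$ with*
$$y=F_t(x),\qquad F_t'(x)\ge0,\qquad m_t(y,t)=R(x,t).$$
*Moreover, whenever $|y-x_0|\le\sigma/2$,*
$$u(x_0,t_0)-v(x_0,t_0)\le m(y,0)-m(y,t_0)+\|g\|_\infty+C\sigma.\tag{5}$$

**Proof.** Locally, $m$ is the minimum of the smooth functions $v(x,t)+(t_1-t)L(\alpha)$ over $x$ in a compact set, where $\alpha=(y-x)/(t_1-t)$. So $m$ is Lipschitz. The first- and second-order conditions at a minimizer are $\alpha=H'(v_x)$ and $F_t'(x)\ge0$. Where $m$ is differentiable,
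$$m_t=v_t-L(\alpha)+\alpha L'(\alpha)=v_t+H(v_x).$$
For (5), combine $m(y,t_0)\le v(x_0,t_0)+C\sigma$ with
$$m(y,0)\ge u(y,t_1)-\|g\|_\infty\ge u(x_0,t_0)-C\sigma-\|g\|_\infty.\qquad∎$$

**Theorem 4.** *For every $v\in C^\infty(D)$ and every $0<\epsilon\le1$,*
$$J_\epsilon(v)\ \ge\ 2\epsilon\,\mathcal E+c\,\epsilon\min\{1,\|v-u\|^2_{L^\infty(D)}\}-C\epsilon^{5/3}.$$

**Proof.** Put $f=R^--\epsilon v_{xx}^-$. Then
$$J_\epsilon(v)=Y+2\epsilon\int_DR^-v_{xx}^-,\qquad Y=\|g\|^2+\|R^+\|^2+\epsilon^2\|v_{xx}^+\|^2+\|f\|^2 .$$
Lemma 2 with $w=Y^{1/5}$ bounds the integral below by $\mathcal E-CY^{2/5}$. This bound is trivial if $Y>1$, and follows by letting $w\to0$ if $Y=0$. By Young's inequality,
$$J_\epsilon(v)\ge2\epsilon\mathcal E+\tfrac12Y-C_0\epsilon^{5/3}.$$
Define $\delta=\epsilon^{-1}J_\epsilon(v)-2\mathcal E+(C_0+1)\epsilon^{2/3}$. Then
$$\delta\ge\epsilon^{2/3},\qquad Y\le2\epsilon\delta .$$
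It suffices to prove that $\|v-u\|_\infty\le C\sqrt\delta$ when $\delta\le1/4$. In that case $J_\epsilon(v)\le C\epsilon$.

*Step 1: $m$ decreases very little.* Let $\epsilon\le\sigma\le1$, and consider a point where $F_t'\ge0$. If $v_{xx}>0$, then $R^-=f$ and $F_t'\le1+Cv_{xx}^+$. If $v_{xx}\le0$, then $F_t'\le1$ and $R^-\le|f|+C\epsilon/(t_1-t)$. Lemma 3 and the area formula for $F_t:\mathbb T\to\mathbb T$ give
$$\begin{aligned}\int_{\mathbb T}\big(m(y,0)-m(y,t_0)\big)^+dy&\le\int_0^{t_0}\!\!\int_{\{F_t'\ge0\}}R^-F_t'\,dx\,dt\\&\le C\Big(\|f\|+\|f\|\,\|v_{xx}^+\|+\epsilon\log(1+T/\epsilon)\Big)\le C\delta.\end{aligned}\tag{6}$$

*Step 2: the initial error is uniformly small.* By (2), $|E(t)-E(0)|\le J_\epsilon(v)/\epsilon\le C$. Since $H(p)\ge cp^2-C$,
$$\int_{\mathbb T}\big(v(\cdot,T)-v(\cdot,0)\big)=\int_D\big(R-H(v_x)\big)\le C-cE(0).$$
Now take $t_0=T$ and $\sigma=1$. We have $m(y,T)\le v(y,T)+C$ and
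$$m(y,0)\ge\min v(\cdot,0)-C\ge\int_{\mathbb T}v(\cdot,0)-\sqrt{E(0)}-C .$$
So (6) gives $\int_{\mathbb T}(v(\cdot,T)-v(\cdot,0))\ge-\sqrt{E(0)}-C$. The two bounds imply $E(0)\le C$. Therefore
$$\|g\|_\infty^2\le\|g\|^2+2\|g\|\,\|g'\|\le C\sqrt{\epsilon\delta}\le C\delta .$$

*Step 3: the error bound.* Take $\sigma=\sqrt\delta$ and average (5) over $|y-x_0|\le\sigma/2$. By (6), $u-v\le C\sqrt\delta$ at every point of $D$. Finally, $Y\le2\delta^{5/2}$, so Lemma 1(ii) applies with $w=2\sqrt\delta$. It gives $v-u\le C\sqrt\delta$. ∎

### 3.4 Sharpness of the bound

We say that $u$ has a *nondegenerate shock at time $T$* if, for some $x_0$, the function $y\mapsto\phi(y)+TL((x_0-y)/T)$ has at least two global minimizers and has positive second derivative at each of them.

**Theorem 5.** *(i) For all $0<\epsilon\le1$,*
$$\inf J_\epsilon\le2\epsilon\mathcal E+C\epsilon^2\log(2/\epsilon).$$

*(ii) If $u$ has a nondegenerate shock at time $T$, there is $c=c(H,T,\phi)>0$ such that, for all small $\epsilon$,*
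$$2\epsilon\mathcal E-C\epsilon^{5/3}\ \le\ \inf J_\epsilon\ \le\ 2\epsilon\mathcal E-c\,\epsilon^{5/3}.$$

**Proof.** The measure $\mu=u_{xx}(\cdot,T)$ satisfies $\mu\le C\,dx$ and has total mass zero, so $|\mu|(\mathbb T)\le C$. By convexity and integration by parts, every Lipschitz function $\psi$ on $\mathbb T$ satisfies
$$\int\psi'^2\,dx\ge\int u_x(\cdot,T)^2dx-2\int\big(\psi-u(\cdot,T)\big)\,d\mu.\tag{7}$$

(i) Let $v$ be the smooth solution of $v_t+H(v_x)=\epsilon v_{xx}$ with $v(\cdot,0)=\phi$. The maximum principle gives $v_{xx}\le\max\phi''$. Thus $R\le C\epsilon$, and (3) along a minimizing line gives $v\le u+C\epsilon$.

Next apply Lemma 3 with $t_0=T$ and $\sigma=\epsilon$. Since $R=\epsilon v_{xx}$, it gives $m_t\ge-C\epsilon/(t_1-t)$ almost everywhere. By (5), $u-v\le C\epsilon\log(2/\epsilon)$ at time $T$. Now (2) and (7) yield
$$J_\epsilon(v)=2\epsilon\int_DRv_{xx}=\epsilon\big(E(0)-E(T)\big)\le2\epsilon\mathcal E+C\epsilon^2\log(2/\epsilon).$$

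(ii) The lower bound is Theorem 4. For the upper bound, constants may depend on $\phi$. The minimizers at $x_0$ form a finite set. For small $w$, choose a smooth periodic function $0\le\vartheta\le w^2$ that equals $w^2$ within distance $w$ of this set modulo $1$ and vanishes beyond distance $2w$. We can arrange that $|\vartheta'|\le Cw$ and $|\vartheta''|\le C$.

Put $\psi=S_T(\phi+\vartheta)$. The difference $\psi-u(\cdot,T)$ takes values in $[0,w^2]$. By nondegeneracy, it is at least $cw^2$ at $x_0$. It vanishes outside the image of $\operatorname{supp}\vartheta$ under $y\mapsto y+TH'(\phi'(y))$, which has measure at most $Cw$. Since $\mu(\{x_0\})<0$ and $\mu\le C\,dx$, inequality (7) gives
$$\int\psi'^2\ge\int u_x(\cdot,T)^2+cw^2-Cw^3 .$$
Also,
$$\int(\phi'+\vartheta')^2-\int\phi'^2=\int(\vartheta'^2-2\phi''\vartheta)\le Cw^3.$$
The datum $\phi+\vartheta$ therefore dissipates at most $\mathcal E-cw^2$ when $w$ is small.

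The $C^2$ norm of this datum is bounded, so we may apply the construction in (i) to it. Adding the initial error $\|\vartheta\|^2\le Cw^5$ gives
$$\inf J_\epsilon\le2\epsilon\mathcal E-c\,\epsilon w^2+Cw^5+C\epsilon^2\log(2/\epsilon).$$
Take $w$ to be a small constant multiple of $\epsilon^{1/3}$. ∎

Theorems 4 and 5(i) together give the selection principle.

**Corollary 6.** *If $J_\epsilon(v)\le\inf J_\epsilon+\epsilon\delta$, then*
$$\min\{1,\|v-u\|_{L^\infty(D)}\}\le C\big(\epsilon^{1/3}+\delta^{1/2}\big).$$

## 4 The Failure of Stronger Penalties

In this section, $H(p)=p^2$ and $\phi$ is nonconstant and real analytic. We fix an integer $k\ge2$ and a real number $q\ge2$, and write $J=J_\lambda^{k,q}$. The first shock forms at time
$$t_*=\frac1{2\max(-\phi'')}.$$
We take $T=t_*+\tau$ with $\tau>0$ small. The constants $c,C$ now depend only on $\phi$, $k$ and $q$, while $C_\tau$ may also depend on $\tau$.

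The nonnegative analytic function $\phi''+1/(2t_*)$ has finitely many zeros $x_1,\dots,x_n$ in $\mathbb T$. Let $2\nu$ be the largest of their orders, attained at $x_1$, and put $r=\tau^{1/(2\nu)}$. Define
$$N=(k-1)q,\qquad\epsilon=\lambda^{1/N},\qquad\beta=3+\frac{kq-4}N,\qquad\ell(a)=\epsilon a^{\beta-4}.$$
These choices give
$$\lambda a^q\ell(a)^{-N}=a^4,\qquad a^4\ell(a)=\epsilon a^\beta.\tag{8}$$
In words, a jump of size $a$ in the slope, smoothed over the width $\ell(a)$, costs about $\epsilon a^\beta$ per unit time. The exponent $\beta$ equals $3$ when $k=q=2$ and exceeds $3$ otherwise.

Fix a kernel $\rho\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,2k$. Put $\rho_\ell=\ell^{-1}\rho(\cdot/\ell)$. With convolutions taken in $x$, define
$$Q[f]=\rho_\ell*f^2-(\rho_\ell*f)^2 .$$
The expression $Q[f]$ is unchanged when a constant is added to $f$. It vanishes when $f$ is a polynomial of degree at most $k$.

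### 4.1 The cost of the true shock

**Proposition 7.** *For each sufficiently small $\tau$ there are $\delta_\tau,\lambda_\tau>0$ with the following property. If $\lambda\le\lambda_\tau$ and $\|v-u\|\le\delta_\tau$, then*
$$J(v)\ge c\,\epsilon\,\tau\,r^\beta .$$

**Proof.** Put $\ell=\ell(r)$, $V=\rho_\ell*v$ and $G=V_t+V_x^2$. Define
$$I=[t_*-\tau,T],\qquad I'=[t_*-\tau/2,\ t_*+3\tau/4],\qquad\theta=\int_{I'}\|G(\cdot,t)\|_\infty\,dt .$$

*Step 1: $\theta\ge c\tau r^2$.* Let $\xi=\phi'(x_1)$, $P=\phi(x_1)+\xi(x-x_1)-\xi^2t$ and $s=x-x_1-2\xi t$. By (1),
$$u-P=\min_z\Big\{\psi(z)+\frac{(s-z)^2}{4t}\Big\},\qquad\psi(z)=\phi(x_1+z)-\phi(x_1)-\xi z .$$
Here $0\le\psi(z)+z^2/(4t_*)\le Cz^{2\nu+2}$. In particular, $u-P=0$ at $(s,t)=(0,t_*)$.

Let $T_1=t_*+\tau/2$, and let $r_1$ be a small constant multiple of $r$. Then
$$\psi(\pm r_1)+\frac{r_1^2}{4T_1}\le-h,\qquad h=c\tau r^2 .$$
Choosing $z=\pm r_1$ with the sign of $s$ shows that $u-P\le-h$ on the sides and the top of $[-r_1,r_1]\times[t_*,T_1]$.

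For $t'<t$ in $I'$, inequality (3) applied to $V$ gives
$$V(x,t)\le V(x',t')+\frac{(x-x')^2}{4(t-t')}+\theta .$$
Let $\sigma\le\tau/8$. Average this over $|x-x'|\le\sigma$ and $\sigma\le t-t'\le2\sigma$, once with the later point fixed and once with the earlier point fixed. Since $u$ is Lipschitz,
$$|V-u|\le\theta+C\sigma+C\sigma^{-1}\|V-u\|\qquad\text{on }\mathbb T\times[t_*,T_1].$$
We have $\|V-u\|\le C(\delta_\tau+\ell)$. Choose $\sigma$, and then $\delta_\tau$ and $\lambda_\tau$, so that the last two terms above sum to at most $h/8$.

Suppose that $\theta\le h/8$. Then the Lipschitz function $t\mapsto\max_{|s|\le r_1}(V-P)$ is at least $-h/4$ at $t_*$ and at most $-3h/4$ at $T_1$. While it exceeds $-3h/4$, the maximum is interior, so $V_x=\xi$ at the maximum point. Its derivative then equals the value of $G$ at that point, for almost every $t$. Hence $\theta\ge h/2$, a contradiction.

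*Step 2: a bound on $G$.* Define
$$B(t)=\ell^{-1/2}\|R(\cdot,t)\|,\qquad\Lambda(t)=\ell^{\,k-1-1/q}\|\partial_x^kv(\cdot,t)\|_{L^q},\qquad M(t)=\ell\|V_{xx}(\cdot,t)\|_\infty .$$
We have $G=\rho_\ell*R-Q[v_x]$. Fix $(x_0,t)$. Taylor's formula gives $v_x=v_x(x_0,t)+p+e$. Here $p$ is a polynomial of degree at most $k-2$ with $p(x_0)=0$, and $|e|\le C\Lambda$ for $|x-x_0|\le2\ell$.

For $|x-x_0|\le\ell$, the identity $p'=V_{xx}-\rho_\ell'*e$ gives $|p'|\le C(M+\Lambda)/\ell$. By equivalence of norms on polynomials, $|p|\le C(M+\Lambda)$ for $|x-x_0|\le2\ell$. Since $Q[p]=0$,
$$Q[v_x]=2\rho_\ell*(pe)-2(\rho_\ell*p)(\rho_\ell*e)+Q[e].$$
Placing all derivatives on the kernels, we obtain
$$\|G(\cdot,t)\|_\infty+\ell^2\|G_{xx}(\cdot,t)\|_\infty\le C(B+\Lambda^2+\Lambda M).\tag{9}$$

*Step 3: a bound on $M$.* The function $b=V_{xx}$ has mean zero in $x$ and satisfies
$$b_t+2V_xb_x+2b^2=G_{xx}.$$
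Put $z(t)=\ell(\max_xb+\min_xb)$, so that $|z|\le M$. Evaluate the equation at the two extrema and use (9). For almost every $t$,
$$\ell\dot z\le-2M^2+2\ell^2\|G_{xx}\|_\infty\le-M^2+C(B+\Lambda^2).$$
Let $\chi$ be a cutoff supported in the interior of $I$, with $0\le\chi\le1$, $\chi=1$ on $I'$ and $|\dot\chi|\le C/\tau$. Multiply by $\chi^2$ and integrate by parts. Using $2\ell|\chi\dot\chi z|\le\frac12\chi^2M^2+2\ell^2\dot\chi^2$, we find
$$\int_{I'}M^2dt\le C\int_I(B+\Lambda^2)\,dt+C\ell^2/\tau .$$
Combine this with (9) and Step 1. After decreasing $\lambda_\tau$ to absorb the last term,
$$\int_I(B+\Lambda^2)\,dt\ge c\tau r^2.\tag{10}$$

*Step 4: conclusion.* Write $J(v)=\kappa\,\epsilon\tau r^\beta$. By (8),
$$\int_IB^2dt\le\frac{J(v)}\ell=\kappa\tau r^4,\qquad\int_I\Lambda^qdt\le\frac{\ell^{N-1}J(v)}\lambda=\kappa\tau r^q .$$
By Hölder's inequality, the left side of (10) is at most $C\tau r^2(\kappa^{1/2}+\kappa^{2/q})$. Hence $\kappa\ge c$. ∎

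### 4.2 Postponing the shock

We now construct an almost-everywhere solution that avoids this shock. About $\tau^{-1/2}$ small notches, each modelled on $u_a$, lower the solution onto a nearby one that stays smooth until time $T$.

**Proposition 8.** *For each sufficiently small $\tau$,*
$$\limsup_{\lambda\to0}\ \epsilon^{-1}\inf J\le C\,\tau^{(\beta-1)/2}\,r^\beta .$$

**Proof.** *Step 1: a nearby smooth solution.* Fix $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$ and $\chi''=-1$ on $[-\frac12,\frac12]$. On $\mathbb T$, define
$$\tilde\phi=\phi-c_1\bar r^{\,2\nu+2}\sum_{i=1}^n\chi\Big(\frac{x-x_i}{\bar r}\Big),\qquad\bar r=K_1r .$$
We have $\phi''+1/(2t_*)\ge c\operatorname{dist}(x,\{x_i\})^{2\nu}$. For a small constant $c_1$, it follows that
$$\tilde\phi''\ge-\frac1{2t_*}+c_1K_1^{2\nu}\tau$$
everywhere. For a large constant $K_1$, this gives $\tilde\phi''>-1/(2T)$. The solution $\tilde u=S_t\tilde\phi$ is therefore smooth on $D$.

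Put $a=r\sqrt\tau$, so that $0\le\phi-\tilde\phi\le C_1a^2$. Along characteristics, $u_{xx}=\phi''/(1+2t\phi'')$, and likewise for $\tilde u$. Thus for $t\le t_*/2$,
$$|u_{xx}|+|\tilde u_{xx}|\le C,\qquad c\le1-2t\tilde u_{xx}\le C,\qquad0\le u-\tilde u\le C_1a^2.\tag{11}$$
Interpolating between the first and last bounds gives $|u_x-\tilde u_x|\le Ca$. At each such time, $u=\tilde u$ outside $n$ intervals of length at most $Cr$. These intervals are the images of $[x_i-\bar r,x_i+\bar r]$ under the characteristic flow.

*Step 2: a descending sawtooth.* Let $A=K_2a$, with $K_2$ a large constant. The functions
$$W_\pm(x,t)=\tilde u(x\mp2At,t)\pm Ax-A^2t+C_1a^2$$
are smooth solutions of the equation. For $d>0$ with $1/d\in\mathbb N$, put $Z=(W_+-W_-)/(2A)$ and
$$W=\min_{y\in d\mathbb Z}\max\{W_+-Ay,\ W_-+Ay\}=\frac{W_++W_-}2+A\operatorname{dist}(Z,d\mathbb Z).$$
The function $W$ is periodic, because $Z(x+1,t)=Z(x,t)+1$. Also $W(\cdot,0)\ge\tilde\phi+C_1a^2\ge\phi$.

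For $t\le t_*/2$, Taylor's formula and (11) give
$$cA\le\pm\partial_x(W_\pm-\tilde u)\le CA,\qquad c\le Z_x\le C,\qquad W-\tilde u\le C_1a^2-cA^2t+\tfrac12Ad,$$
with constants independent of $K_2$. Choose $d$ comparable to a small constant multiple of $A$, and take $K_2$ large. Then $W<\tilde u$ at $t=t_*/2$. Moreover, the functions $W_\pm-u$ and $W_\pm-\tilde u$ are strictly monotone in $x$. Define
$$\hat u=\begin{cases}\max\{\tilde u,\min\{u,W\}\},&t\le t_*/2,\\ \tilde u,&t\ge t_*/2.\end{cases}$$
This function is Lipschitz, and $\hat u(\cdot,0)=\phi$. It solves the equation almost everywhere, since locally it is formed from finitely many smooth solutions by taking maxima and minima.

Fix $t\le t_*/2$. Outside the $n$ intervals of Step 1, $\hat u=\tilde u$. Inside them, $W$ has at most $C(r/d+1)\le C\tau^{-1/2}$ corners. Between consecutive corners, $W$ crosses each of $u$ and $\tilde u$ at most once. So at most $C\tau^{-1/2}$ *break points* divide $\mathbb T$ into intervals on each of which $\hat u$ equals $u$, $\tilde u$, or $W_\pm$ plus a constant. On all of these intervals, $|\hat u_x-\tilde u_x|\le Ca$.

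*Step 3: smoothing.* Let $\ell=\ell(a)$ and $v=\rho_\ell*\hat u$. The residual of $v$ is $R=-Q[\hat u_x]$. It is bounded by a constant times the squared oscillation of $\hat u_x$ on $[x-\ell,x+\ell]$. Also,
$$\partial_x^kv=\rho_\ell*\partial_x^k\tilde u+\rho_\ell^{(k-1)}*(\hat u_x-\tilde u_x).$$
Within distance $\ell$ of a break point, we therefore have $|R|\le C(a+\ell)^2$ and $|\partial_x^kv|\le Ca\ell^{1-k}+C_\tau$. Everywhere else, $|R|\le C_\tau\ell^2$ and $|\partial_x^kv|\le C_\tau$. Finally, $|g|\le C\ell$. By (8), for small $\lambda$,
$$J(v)\le C\tau^{-1/2}\ell\,\big(a^4+\lambda a^q\ell^{-N}\big)+C_\tau(\ell^2+\lambda)\le C\epsilon\,\tau^{-1/2}a^\beta+C_\tau\epsilon^2 .$$
Since $a=r\sqrt\tau$, this is the required bound.

The function $v$ is Lipschitz in time. Extend it constantly beyond $[0,T]$ and mollify in $t$. This produces smooth functions whose losses converge to $J(v)$, by dominated convergence. ∎

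### 4.3 No weight recovers the solution

**Theorem 9.** *Let $H(p)=p^2$, let $k,q\ge2$ with $(k,q)\ne(2,2)$, and let $\phi$ be nonconstant and real analytic on $\mathbb T$. For every $K\ge1$ there is $\tau_0>0$ with the following property. For each $T\in(t_*,t_*+\tau_0)$ there is $\delta>0$ such that*
$$\inf_{\|v-u\|_{L^2(D)}\le\delta}J_\lambda^{k,q}(v)\ >\ K\,\inf_vJ^{k,q}_\lambda(v)\qquad\text{for every }\lambda>0 .$$

**Proof.** The bound in Proposition 8, divided by the bound in Proposition 7, is $C\tau^{(\beta-3)/2}$. Since $\beta>3$, we can choose $\tau_0$ so that this ratio is less than $1/(2K)$ for $\tau<\tau_0$. Fix such a $\tau$. The claim then holds for all $\delta\le\delta_\tau$ and all $\lambda$ up to some $\lambda_0>0$.

For the remaining weights, note that $u(\cdot,t)$ has a kink for every $t>t_*$. Otherwise the minimizer in (1) would be a continuous function of $x$ that commutes with integer shifts. It would then take the value $x_1$, which is impossible because $\phi''(x_1)+1/(2t)<0$.

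It follows that $\partial_x^ku\notin L^q(D)$. By weak compactness in $L^q$, we may decrease $\delta$ so that $\|v-u\|\le\delta$ implies
$$\lambda_0\|\partial_x^kv\|_{L^q}^q\ge K\|\phi\|^2+1 .$$
Since $\inf J\le J(0)=\|\phi\|^2$, the claim also holds for $\lambda\ge\lambda_0$. ∎

## 5 An Example: Burgers' Equation

Let $H(p)=p^2$ and $\phi=\cos2\pi x$. Then $2u_x$ solves the inviscid Burgers equation with a sine wave as its initial condition. Here $t_*=1/(8\pi^2)$ and $r=\sqrt\tau$.

**Penalizing the second derivative.** For $T>t_*$, the global minimizers of $\cos2\pi y+y^2/(4T)$ lie in $[-\frac12,\frac12]$. The derivative of this even function is
$$y\Big(\frac1{2T}-\frac{2\pi\sin2\pi y}{y}\Big).$$
On $(0,\frac12]$, the bracket has positive derivative and changes sign. So there are exactly two global minimizers, and both are nondegenerate. For the penalty $\lambda\|v_{xx}\|^2$, Theorem 5 gives
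$$\inf J=2\mathcal E\,\lambda^{1/2}-\Theta(\lambda^{5/6})\qquad(\lambda\to0).$$
By Corollary 6, every network whose loss is within $\lambda^{5/6}$ of this value has uniform error $O(\lambda^{1/6})$.

**Penalizing the third derivative.** For the penalty $\lambda\|v_{xxx}\|^2$ we have $\beta=7/2$. Fix a small $\tau=T-t_*$ and let $\lambda\to0$. Every network close to $u$ has loss at least $c\lambda^{1/4}\tau^{11/4}$. The construction of Section 4.2 gives networks with loss at most $C\lambda^{1/4}\tau^3$. The loss therefore prefers a wrong solution by a factor of at least $c\,\tau^{-1/4}$.

## 6 Conclusion

The failure that Wang et al. (2024) exhibited under Lipschitz regularity persists under every spatial Sobolev penalty with $k,q\ge2$ except one. The quadratic penalty on $v_{xx}$ selects the viscosity solution even though it contains no information about signs. The reason is that no trial function with small loss can avoid the dissipation of the true shocks. Stronger penalties make small kinks too cheap, and the loss then prefers many wrong kinks to one correct shock.

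These results concern the exact loss in one space dimension. They do not address sampling or the convergence of training. We have not determined whether the error rate $\epsilon^{1/3}$ is optimal, whether Theorem 9 has an analogue for all $T>t_*$, or what happens for $q<2$ or in higher dimensions.

## References

- L. Ambrosio, M. Lecumberry, T. Rivière (2003). A viscosity property of minimizing micromagnetic configurations. *Comm. Pure Appl. Math.* 56.
- G. Bellettini, L. Bertini, M. Mariani, M. Novaga (2010). Γ-entropy cost for scalar conservation laws. arXiv:0712.1198.
- M. Blaser, T. Rivière (2010). A minimality property for entropic solutions to scalar conservation laws in 1+1 dimensions. arXiv:0907.4215.
- O. Bokanowski, C. Esteve-Yagüe, R. Tsai (2026). Solving Hamilton–Jacobi equations by residual minimization of monotone finite-difference discretizations. arXiv:2601.21764.
- P. Cannarsa, C. Sinestrari (2004). *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control.* Birkhäuser.
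- L.-P. Chaintron, S. Daudin (2025). Optimal rate of convergence in the vanishing viscosity for uniformly convex Hamilton–Jacobi equations. Preprint.
- M. Cirant, A. Goffi (2025). Convergence rates for the vanishing viscosity approximation of Hamilton–Jacobi equations: the convex case. Preprint.
- P. Constantin, W. E, E. Titi (1994). Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Comm. Math. Phys.* 165.
- N. Doumèche, G. Biau, C. Boyer (2025). On the convergence of PINNs. *Bernoulli* 31.
- C. Esteve-Yagüe, R. Tsai, A. Massucco (2024). Finite-difference least square methods for solving Hamilton–Jacobi equations using neural networks. arXiv:2406.10758.
- C. Esteve-Yagüe, R. Tsai, S. Osher (2026). When does least-squares residual minimization solve a differential equation? arXiv:2609.35716.
- L. C. Evans (2010). *Partial Differential Equations*, 2nd ed. AMS.
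- J.-L. Guermond, B. Popov (2008). $L^1$-minimization methods for Hamilton–Jacobi equations: the one-dimensional case. *Numer. Math.* 109.
- K. Hornik (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4.
- R. Jimenez et al. (2026). Low residuals, wrong value: learning the viscosity solution of Hamilton–Jacobi–Isaacs equations with PINNs. arXiv:2610.27193.
- W. Jin, R. V. Kohn (2000). Singular perturbation and the energy of folds. *J. Nonlinear Sci.* 10.
- X. Lamy, F. Otto (2018). On the regularity of weak solutions to Burgers equation with finite entropy production. arXiv:1704.07633.
- C.-T. Lin, E. Tadmor (2001). $L^1$-stability and error estimates for approximate Hamilton–Jacobi solutions. *Numer. Math.* 87.
- B. Meerson, E. Katzav, A. Vilenkin (2016). Large deviations of surface height in the Kardar–Parisi–Zhang equation. *Phys. Rev. Lett.* 116.
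- M. Novack, X. Yan (2021). Compactness and sharp lower bound for a 2D smectics model. arXiv:2007.07962.
- M. Raissi, P. Perdikaris, G. E. Karniadakis (2019). Physics-informed neural networks. *J. Comput. Phys.* 378.
- K. Tso (1985). On an Aleksandrov–Bakel'man type maximum principle for second-order parabolic equations. *Comm. Partial Differential Equations* 10.
- T. Wang, B. Zhao, S. Gao, R. Yu (2024). Understanding the difficulty of solving Cauchy problems with PINNs. *L4DC*. arXiv:2405.02561.
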